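# De-anonymization with One-Sided Community Information: Exact Exposure in Sparse Networks with $n^{1/r}$ Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who matches two correlated social networks may know the communities of both (the bilateral case) or of only one (the unilateral case). Fu et al. introduced this distinction and observed a gap between the two cases in experiments. We compute the gap for the symmetric stochastic block model with constant average degree and $\kappa=\Theta(n^{1/r})$ equal communities, where $r\ge2$ is an integer. Our measure is the *exposure*, the largest fraction of users who can be narrowed down to lists of bounded size.

The bilateral exposure is an explicit branching-process probability and is always positive. The unilateral exposure is strictly smaller. Outside a countable set of values of one parameter, it is given by a one-dimensional variational formula. In both cases, lists of size $\kappa^{1-\epsilon}$ do no better. We also find the sharp threshold for unilateral partial recovery. In an explicit parameter range, the exposure jumps at this threshold. Our unilateral attack is not claimed to be efficient.

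## 1. Introduction

Seedless de-anonymization tries to identify the users of a published network by aligning it with a correlated auxiliary network [2]. Community memberships are natural side information for this task, and they are often available for just one of the networks. Fu et al. [1] formalized this as *unilateral* de-anonymization and contrasted it with the *bilateral* case.

Their recovery theorems give the same sufficient condition in both cases, yet their experiments show an accuracy gap of 3.5% to 15%. The experiments use up to about 2000 nodes and between 10 and 60 communities, often with small degrees. This suggests a regime with polynomially many communities and bounded average degree. There, exact recovery is impossible, and a single community label carries a constant share of a user's identity. We ask: **exactly how many users are exposed by the communities of one network, and how many more by those of the second?**

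We answer this for $\Theta(n^{1/r})$ equal communities with symmetric affinities and integer $r\ge2$.

**Bilateral aspect.** Up to a vanishing fraction, a user is exposed exactly when their component in the intersection graph meets at least $r$ communities (Theorem 4.1).

**Unilateral aspect.** The missing labels must be inferred together with the mapping. Identified users reveal labels, labels travel along edges present only in the auxiliary network, and $r$ labels identify further users. We show that the optimal outcome is governed by the *global* maximizer of a scalar potential, whenever this maximizer is unique (Theorem 5.1).

**Threshold aspect.** We locate the threshold for unilateral partial recovery and give conditions under which it is discontinuous (Theorem 6.1). For some parameters, an adversary without labels identifies almost nobody, while one-sided labels identify a positive fraction (Proposition 6.2).

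Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat the two cases, and Section 6 compares them. Two proofs are deferred to the appendices.

## 2. Related Works

Onaran et al. [3] studied MAP de-anonymization with labels in both networks. Rácz and Sridhar [4] found the exact matching threshold for two hidden communities, and Yang et al. [5] gave efficient exact matching algorithms. Singhal et al. [6] showed how labels help practical attacks. For a bounded number of communities, Shirani et al. [7] obtained an achievable region that labels do not change.

The closest results concern partial recovery. For sparse Erdős–Rényi graphs, Ganassali et al. [8] bounded the recoverable fraction by the giant component of the intersection graph, and Ding and Du [9] determined the threshold. Du [10] expressed the optimal fraction through balanced loads, up to an atom of the load distribution. Vassaux [11] extended this approach to inhomogeneous graphs. For block models with fixed scaled affinities and hidden labels, his threshold is again the appearance of the giant component. His converse needs the scaled edge probabilities $np_{uv}$ to be uniformly integrable, which fails in our regime. We know of no earlier sharp result for one-sided labels.

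Several ideas below are borrowed. Swapping small components comes from [8]. Describing recoverable users by a supermodular maximization, while neglecting factors $e^{O(n)}$, follows [10]. Our formula is a Maxwell construction, as in erasure decoding [12] and the rank of sparse matrices [13]. The count it optimizes resembles body-and-bar rigidity [14]. We evaluate it by adaptive interpolation [15], in the Hamilton–Jacobi form of [16].

## 3. Models and Definitions

### 3.1 Network Models

Fix an integer $r\ge2$ and constants $a,b>0$ and $s_1,s_2\in(0,1)$. A set $V$ of $n=\kappa m$ nodes is divided into communities $C_1,\dots,C_\kappa$ of size $m$, where $\kappa=\Theta(n^{1/r})$. Write $c(v)$ for the label of $v$. A pair is *internal* if its labels agree and *external* otherwise.

The underlying network $G$ contains each internal pair with probability $a/m$ and each external pair with probability $b/n$, independently. The networks $G_1,G_2$ retain its edges independently with probabilities $s_1,s_2$. The nodes of $G_2$ are then renamed by a uniform bijection $\pi_0:V\to V_2$, so their labels are $\tau=c\circ\pi_0^{-1}$. When describing the true structure, we draw $G_2$ on $V$.

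The *type* of an edge records whether it is internal and whether it is shared by both networks. We use the following notions, none of which the adversary observes.

| Notion | Definition |
|---|---|
| $H$ | graph of shared edges, with their types |
| links $L$ | internal edges of $G_2$ that are absent from $G_1$ |
| body | component of $H$ |
| cell | component of the internal edges of $H$ |
| clan | component of the internal edges of $G_2$ |

Each cell lies in one body and one clan. Put
$$\lambda_0=as_1s_2,\qquad \lambda_1=bs_1s_2,\qquad \lambda=\lambda_0+\lambda_1,\qquad \mu=a(1-s_1)s_2 .$$
Locally, $H\cup L$ converges to a tree in which each node has Poisson numbers of shared internal edges, shared external edges and links to children, with means $\lambda_0,\lambda_1,\mu$. Within a fixed radius, distinct cells of a body have distinct labels with high probability (w.h.p.). In the tree, an infinite body almost surely has infinitely many cells.

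Mark each node of the root's body with probability $1-e^{-y}$, and let $J_y$ be the number of cells containing a mark. For $y\in(0,\infty]$, define
$$h(y)=\Pr(J_y\ge r),\qquad g(y)=\Pr(J_y\ge r\text{ or the root's cell contains a mark}).$$
Both functions are continuous and nondecreasing. They extend continuously by $g(0)=h(0)=\theta$, the probability that the root's body is infinite.

### 3.2 Social Network De-anonymization

The unilateral adversary sees $(G_1,G_2,c)$. The bilateral adversary also sees $\tau$. Both know the parameters.

**Definition 3.1.** An *$\ell$-attack* assigns to each $z\in V_2$ a list $\mathcal L(z)\subseteq V$ of at most $\ell$ nodes. It *succeeds on* $v$ if $v\in\mathcal L(\pi_0(v))$. Its *accuracy* is the expected fraction of such nodes. The *exposure* equals $\rho$ if, for every $\epsilon\in(0,1)$:

1. some attack with constant $\ell$ has accuracy at least $\rho-\epsilon$ for large $n$;
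2. every $\kappa^{1-\epsilon}$-attack has accuracy at most $\rho+o(1)$.

*Partial recovery* is possible if some estimated bijection has accuracy bounded away from zero. It is impossible if every estimator has accuracy $o(1)$.

**Remark.** An $\ell$-attack of accuracy $\rho$ yields a bijection of accuracy at least $\rho^2/\ell$. Indeed, let $P_{zv}$ be the posterior marginals. A posterior sample has accuracy $n^{-1}\mathbb E\sum P_{zv}^2$, and Cauchy–Schwarz over the listed pairs gives the bound.

### 3.3 Basic Tools

Unless another meaning is stated, a random set "has $o(n)$ nodes" if this holds in expectation. W.h.p., $G$ has $O(n)$ edges and maximum degree at most $\log n$. Write $\Gamma_R$ for radius-$R$ neighborhoods. Neighborhoods of small sets are small, because for every random $A\subseteq V$,
$$\mathbb E|\Gamma_R(A)|\le K\,\mathbb E|A|+n\Pr(|\Gamma_{2R}(v)|>K).\tag{1}$$

Choose $K_n\to\infty$ so slowly that the radius-$K_n^2$ ball in $H\cup L$ can be coupled with the tree w.h.p. A body or clan is *big* if it has more than $K_n$ nodes. Big corresponds to infinite in the tree, and the size of a node's body or clan is tight when it is not big.

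For a set $Q$ of labels, let $N_R(Q)$ consist of the nodes whose $R$-ball in $G_1$ meets every community in $Q$.

**Lemma 3.1.** For fixed $R,k$ and $|Q|=j\le r$, we have $\mathbb E|N_R(Q)|^k=O(\kappa^{(r-j)k})$. Hence w.h.p. $|N_R(Q)|\le\kappa^{r-j+o(1)}$ for all such $Q$.

*Proof.* For any fixed $j$,
$$\mathbb E\,\#\{\text{subtrees of }G_1\text{ of bounded size meeting }j\text{ given communities}\}=O(n\kappa^{-j}).\tag{2}$$
To see this, start in one of the communities, in $m$ ways. Each added edge contributes a factor $O(1)$, and the first entry into each further given community contributes $O(1/\kappa)$.

Every node of $N_R(Q)$ lies in such a tree. After overlapping trees are merged, any $k$ nodes of $N_R(Q)$ are covered by at most $k$ disjoint such trees. Independence of disjoint trees gives the moment bound, since $n\kappa^{-j}=\Omega(1)$. Markov's inequality with large $k$ gives the last claim. ∎

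Call a random set $A$ *listable* if, for each $\epsilon>0$, some attack with constant list size fails on at most $\epsilon n$ nodes of $A$ in expectation, for large $n$. Define *label-listable* in the same way, using lists of labels that should contain $c(v)$. Listable sets are label-listable. Both properties survive finite unions and approximation with arbitrarily small error $\epsilon n$.

**Lemma 3.2.** Let $A$ be label-listable and let $R$ be fixed.

(a) The nodes joined to $A$ by a path of at most $R$ internal edges of $G_2$ are label-listable.

(b) The nodes that have $r$ members of $A$ with distinct labels within distance $R$ in $H$ are listable.

*Proof.* For $z\in V_2$, pool the label lists over its $R$-ball in $G_2$, provided that the ball has at most $K$ nodes. With (1), this proves (a).

For (b), output the union of $N_R(Q)$ over the $r$-subsets $Q$ of the pool for which $|N_R(Q)|\le K$. The true node belongs to $N_R(Q)$ for its true labels $Q$. The expected number of nodes in oversized sets is at most $\sum_Q\mathbb E|N_R(Q)|^2/K=O(n/K)$. ∎

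## 4. De-anonymization with Bilateral Community Information

**Theorem 4.1.** The bilateral exposure is $h(\infty)$, the probability that the root's body has at least $r$ cells. It is approached by polynomial-time attacks. Every $o(\kappa)$-attack succeeds on only $o(n)$ nodes in bodies with fewer than $r$ cells.

*Proof.* Achievability is Lemma 3.2(b) with $A=V$ and $R$ large.

For the converse, condition on $H$. Consider the nodes in bodies with at most $K$ nodes and fewer than $r$ cells. Call $v,v'$ equivalent if a label-preserving isomorphism of their bodies takes $v$ to $v'$. There are $O_K(\kappa^{r-1})$ classes.

For equivalent $v,v'$, choose a label-preserving automorphism $\sigma$ of $H$ that takes $v$ to $v'$ and moves at most $2K$ nodes. On a pair outside $H$, the edge indicators of $G_1,G_2$ are within $O(p^2)$ of being independent, where $p$ is the pair's edge probability. Summed over the moved pairs, this error is $O(K/m)$. Replacing $\pi_0$ by $\pi_0\circ\sigma$ therefore changes the joint law of the mapping and the observations by $o(1)$. Thus
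$$\Pr(v\in\mathcal L(\pi_0(v))\mid H)\le\Pr(v\in\mathcal L(\pi_0(v'))\mid H)+o(1).$$
Summing over $v$ in the class of $v'$, and then over classes, bounds the number of successes by $O_K(\ell\kappa^{r-1})+o(n)=o(n)$. Let $K\to\infty$. ∎

## 5. De-anonymization with Unilateral Community Information

Define the potential
$$\Phi_\mu(y)=\int_0^y g(z)\,dz-\frac{y^2}{2\mu},\qquad y\ge0.$$
Call $\mu$ *regular* if $\Phi_\mu$ has a unique maximizer $y^*$. Every maximizer at a smaller $\mu$ is at most every maximizer at a larger $\mu$. So for fixed $r,\lambda_0,\lambda_1$, all but countably many $\mu$ are regular. The number $x^*=y^*/\mu$ satisfies $x^*=g(y^*)$, also when $y^*=0$.

**Theorem 5.1.** If $\mu$ is regular, the unilateral exposure is $h(y^*)$. In particular, it is strictly smaller than the bilateral exposure $h(\infty)$.

The strict inequality holds because a finite body with $r$ cells can be unmarked. The rest of this section proves the formula.

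### 5.1 A Cost Function on Sets of Users

Measure information in units of $\log\kappa$. Locating a body costs $r$ units and labeling a cell costs one unit. A link refunds one unit, since it is about $\kappa$ times likelier on an internal pair. This motivates the following definitions.

For $T\subseteq V$, let $j_B(T)$ count the cells of the body $B$ that meet $T$, and let $e(T)$ count the links inside $T$. Set
$$\operatorname{rk}(T)=\sum_B\min\{r,j_B(T)\},\qquad F(T)=e(T)-\operatorname{rk}(T),\qquad \nu=\max_TF(T).$$
Since $F$ is supermodular, its maximizers are closed under union and intersection. Let $T^*$ be the largest and $T_*$ the smallest. Let $I$ be the union of the bodies with $j_B(T^*)\ge r$. This will be the set of exposed users.

A *pin* at $v$ adds $\mathbf 1\{v\in T\}$ to $F$. We write $T^*(L+Z)$ and $\nu(L+Z)$ for the problem with links $L$ and pins at $Z$. Supermodularity and integrality give three facts.

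* **(F1)** $T^*$ grows when links or pins are added. It is a union of clans, and it contains every body with $j_B(T^*)\ge r$.
* **(F2)** A new link or pin raises $\nu$ by one if it lies inside the current $T^*$, and otherwise leaves $\nu$ unchanged.
* **(F3)** Call a link $e$ *redundant* if $e\subseteq T^*(L-e)$. By (F2), this is equivalent to $e\subseteq T_*$. Deleting nodes from $T_*$ strictly lowers $F$. Hence every node of $T_*$ meets a redundant link. If $j_B(T_*)\le r$, then each cell of $B$ that meets $T_*$ meets at least two redundant links.

Let $L^-$ retain each link independently with probability $1-\epsilon$. Let $Z$ contain each node independently with probability $\epsilon$.

**Proposition 5.2.** Let $\mu$ be regular. For each community, $|T^*\cap C_\alpha|/m\to x^*$ in probability. Moreover,
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\tfrac1n\,\mathbb E|T^*(L+Z)\setminus T^*(L^-)|=0.\tag{3}$$

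Given a set $L_0$ of links, call $v$ an *$(L_0,R)$-anchor* if $r+1$ endpoints of links in $L_0$, with distinct labels, lie within distance $R$ of $v$ in $H$. Let $A_0$ be the union of the bodies with $j_B(T_*)\ge r+1$.

**Lemma 5.3.** Let $\mu$ be regular. Then $\mathbb E|I|/n\to h(y^*)$. If $y^*>0$, then for each $\epsilon$ there is an $R$ such that the following hold for large $n$, with at most $\epsilon n$ exceptions in expectation.

(a) Nodes of big bodies are $(L_0,R)$-anchors, where $L_0$ is the set of redundant links.

(b) Nodes of big clans are joined to $A_0$ by at most $R$ internal edges of $G_2$.

These two statements are proved in Appendices A and B.

### 5.2 Validity of the Cost Function

Automorphisms of $H$ are required to preserve types, but not labels. Call $f:U\to[\kappa]$ *admissible* if $f=c\circ\sigma|_U$ for an automorphism $\sigma$ of $H$, and $f$ is constant on every link inside $U$.

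**Lemma 5.4.** For any $\mu$, the following hold w.h.p., with uniform error terms.

(a) Take any family $\mathcal S$ of bodies, any set $W$ of their nodes, and any prescribed labels on $W$. The automorphisms $\sigma$ for which $c\circ\sigma$ has these labels have at most $\kappa^{r|\mathcal S|-\operatorname{rk}(W)+o(n)}$ restrictions to these bodies.

(b) For all $W\subseteq U\subseteq V$, the number of admissible labelings of $U$ that agree with $c$ on $W$ is at most $\kappa^{d+o(n)}$, where
$$d=\max_{W\subseteq T\subseteq U}F(T)-F(U).$$

*Proof.* (a) Fix $K$. Call a body exceptional if it has more than $K$ nodes or if its image has two cells with the same label. At most $n/K+o(n)$ bodies are exceptional. Choose them, in at most $2^n$ ways, and map one node of each in $n$ ways.

For every other body $B$, the image of one node lies in $N_K(Q)$ for a prescribed set $Q$ of $\min\{r,j_B(W)\}$ labels. Apply Lemma 3.1. Following spanning trees, each remaining node has at most $\log n$ images. Let $K\to\infty$ slowly.

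(b) Condition on an $H$ that satisfies (a), and fix an integer $k$. A labeling $f$ divides $U$ into classes $U\cap C_\alpha\cap f^{-1}(\beta)$. Give the pair $(\alpha,\beta)$ level $0$ if $\alpha=\beta$. Otherwise its level is the largest $x\in\{0,1/k,\dots,1\}$ for which the class has at most $m\kappa^{-x}$ nodes. For each $\alpha$, at most $2\kappa^{x+1/k}$ labels $\beta$ have level $x$.

Nodes inherit the level of their class. Let $T_t$ be the set of nodes of level at most $t$. Agreement with $c$ on $W$ gives $W\subseteq T_t$.

A *profile* specifies $U$, the levels of all label pairs and nodes, and an integer $e_x\le n^2$ for each level. As $\kappa^2=O(n)$, there are $e^{O(n)}$ profiles. Fix one.

In each body, choose labels for the $\min\{r,j_B(U)\}$ cells of lowest level that meet $U$. Their levels sum to $\int_0^1(\operatorname{rk}(U)-\operatorname{rk}(T_t))\,dt$ over all bodies. By (a), the remaining labels have $\kappa^{o(n)}$ choices. So at most
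$$\kappa^{\int_0^1(\operatorname{rk}(U)-\operatorname{rk}(T_t))\,dt+n/k+o(n)}$$
labelings of the form $c\circ\sigma|_U$ have these levels.

For each such labeling, at most $nm\kappa^{-x}$ pairs lie within classes of level $x$. Each pair is a link independently with probability at most $C/m$. The probability that level $x$ contains at least $e_x$ such links, for every $x$, is at most
$$\prod_x\frac{(Cn\kappa^{-x})^{e_x}}{e_x!}\le e^{O(n)}\kappa^{-\sum_x xe_x}.$$
By Markov's inequality, w.h.p. the number of labelings passing this test exceeds the product of these two bounds by at most $\kappa^{n/k}$, for all profiles at once.

An admissible labeling passes with its actual link counts, for which $\sum_x xe_x=\int_0^1(e(U)-e(T_t))\,dt$. The resulting exponent is
$$\int_0^1(F(T_t)-F(U))\,dt+2n/k+o(n)\le d+2n/k+o(n).$$
Sum over profiles and let $k\to\infty$ slowly. ∎

### 5.3 The Converse

Entropies $\operatorname{Ent}$ are in base $\kappa$, so $O(n)$ bits cost $o(n)$. Let $D$ consist of $G_1,G_2$ and the types of all their edges. Write $D=(D_0,D_1)$, where $D_1$ consists of the unshared edges of $G_2$. Let $Y$ count the external edges in $D_1$, and let $N$ count the bodies.

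**Step 1: a lower bound on the entropy of the labels.** We have
$$\operatorname{Ent}(\tau|D)=\operatorname{Ent}(\tau|D_0)+\operatorname{Ent}(D_1|\tau,D_0)-\operatorname{Ent}(D_1|D_0).$$
We bound the three terms up to $o(n)$.

* Given $D_0$, the map $\pi_0$ is a uniform isomorphism between the two copies of $H$. Permuting isomorphic bodies of size at most $K$, and letting $K$ grow, gives $|\operatorname{Aut}H|\ge\kappa^{rN-o(n)}$. By Lemma 5.4(a), at most $\kappa^{rN-\operatorname{rk}(V)+o(n)}$ isomorphisms induce a given $\tau$. So the first term is at least $\mathbb E\operatorname{rk}(V)$.
* Given also $\pi_0$, the edges of $D_1$ are independent, with probabilities of order $1/m$ or $1/n$. So the second term is at least $\mathbb E[(r-1)|L|+rY]$.
* To describe $D_1$, first give $\pi_0(T^*)$ and its labels. Label the cells individually when $j_B(T^*)<r$, and otherwise locate the whole body. By Lemma 5.4(a), this costs $\operatorname{rk}(T^*)$. Since $\binom{nM}{k}\le e^nM^k$, each link inside $T^*$ then costs $r-1$ and each other edge costs $r$. So the third term is at most $\mathbb E[r|L|+rY-\nu]$.

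Combining these bounds gives
$$\operatorname{Ent}(\tau|D)\ge\mathbb E[\nu-F(V)]-o(n).\tag{4}$$

**Step 2: labels outside $T^*$ cannot be listed.** Consider label lists of size at most $\kappa^{1-\xi}$, with $\xi>0$. Let $A$ be the set of nodes outside $T^*$ on which they succeed, and put $W=A\cap Z$.

Describe $\tau$ by giving $\pi_0(W)$, the positions of its labels in their lists, and then an admissible labeling of $V$. Lemma 5.4(b) and (4) imply
$$\mathbb E\nu\le\mathbb E\Big[(1-\xi)|W|+\max_{T\supseteq W}F(T)\Big]+o(n).$$
On the other hand, adding the pins of $W$ one at a time and using (F1) and (F2) gives
$$\max_{T\supseteq W}F(T)+|W|\le\nu(L+W)\le\nu+\#\{w\in Z\setminus T^*:w\in T^*(L+Z-w)\}.$$
The last count has expectation at most $\epsilon\,\mathbb E|T^*(L+Z)\setminus T^*|$. Since $\mathbb E|W|=\epsilon\,\mathbb E|A|$, we obtain
$$\xi\,\mathbb E|A|\le\mathbb E|T^*(L+Z)\setminus T^*|+o(n).$$
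By (3), $A$ has $o(n)$ nodes.

**Step 3: identities outside $I$ cannot be listed.** Take a $\kappa^{1-2\xi}$-attack. Theorem 4.1 handles bodies with fewer than $r$ cells. Big bodies lie in $I$ up to $o(n)$ nodes by Lemma 5.3(a). If $y^*=0$, then $\theta=0$ and they are negligible anyway.

Every remaining body outside $I$ contains a node outside $T^*$. For $z\in V_2$, pool the candidates of its $K$-ball in $G_2$, and list all labels within distance $K$ of them in $G_1$. W.h.p. these lists have size at most $\kappa^{1-\xi}$. If the attack succeeds somewhere in a body of size at most $K$, the new lists succeed on that entire body. By Step 2, this happens for only $o(n)$ of the remaining bodies.

Letting $K\to\infty$ bounds the accuracy by $\mathbb E|I|/n+o(1)=h(y^*)+o(1)$. ∎

### 5.4 Achievability

By Lemma 5.4(b), the labels of $T^*$ have only $\kappa^{o(n)}$ possibilities once $O(n)$ bits of advice are given. This does not exclude several unrelated solutions. The next lemma removes the advice and yields lists of constant size.

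**Lemma 5.5.** Let $L_0$ be either

(i) the links of $L\setminus L^-$ inside $T^*(L^-)$, for any $\mu$ and any fixed $\epsilon\in(0,1)$; or

(ii) the redundant links, for regular $\mu$.

Then for every $R$, the $(L_0,R)$-anchors are listable by the unilateral adversary.

*Proof.* Draw $\pi'$ from the posterior of $\pi_0$ given $(G_1,G_2)$, independently of everything else. Then $(\pi',G_1,G_2)$ has the same law as $(\pi_0,G_1,G_2)$. Put $\tau'=c\circ\pi'^{-1}$ and $\eta=1/(2r+2)$.

Call a class $\tau^{-1}(\alpha)\cap\tau'^{-1}(\beta)$ *thin* if it has fewer than $m\kappa^{-\eta}$ nodes. A link is *suspicious* if its copy in $G_2$ is also a link under $\pi'$ and lies in a thin class.

**Step 1: $L_0$ has $o(n)$ suspicious links.** Consider case (i), and let $S$ be the set of their copies in $G_2$.

From $G_1$ and $G_2-S$ alone we can construct a family $\mathcal F$ of $\kappa^{o(n)}$ partial labelings that w.h.p. contains the restriction of $\tau$ to $\pi_0(T^*(L^-))$. To do so, guess the edge types and the images of $L^-$ and $T^*(L^-)$. There are $e^{O(n)}$ guesses. For each, list the admissible labelings, and discard the guess if there are more than $\kappa^{o(n)}$. The true guess survives by Lemma 5.4(b), applied to $L^-$ with $U=T^*(L^-)$ and $W=\emptyset$.

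For $f\in\mathcal F$, at most $nm\kappa^{-\eta}$ pairs lie within thin classes of $(f,\tau')$. For the true $f$, these pairs include $S$. Since $S$ consists of links under $\pi'$, the point probabilities satisfy
$$\Pr(\pi',G_1,G_2)\le(C/m)^{|S|}\Pr(\pi',G_1,G_2-S).$$
Sum over the reduced configuration, then over $f$, and then over $S$. For fixed $\xi>0$, this gives
$$\Pr(|S|\ge\xi n)\le o(1)+\kappa^{o(n)}\sum_{k\ge\xi n}\frac{(Cn\kappa^{-\eta})^k}{k!}=o(1).$$

In case (ii), each suspicious redundant link falls in $L\setminus L^-$ with probability $\epsilon$. Those that also lie inside $T^*(L^-)$ number $o(n)$, by case (i). For an internal pair $e$, deleting $e$ shows that
$$\Pr\big(e\in L\setminus L^-,\ e\subseteq T^*(L-e),\ e\not\subseteq T^*(L^-)\big)\le\frac{C\epsilon}m\Pr\big(e\subseteq T^*,\ e\not\subseteq T^*(L^-)\big).$$
Summing over $e$ gives at most $C\epsilon\,\mathbb E|T^*\setminus T^*(L^-)|$. Divide by $\epsilon$ and apply (3).

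**Step 2: distant nodes rarely imitate an anchor.** Put $v'=\pi'^{-1}(\pi_0(v))$. Let $\mathcal M_v$ be the event that all edges of $G_2$ meeting the $R$-ball of $\pi_0(v)$ have the same types under $\pi_0$ and $\pi'$. We claim that only $o(n)$ anchors satisfy both $\mathcal M_v$ and $\operatorname{dist}_{G_1}(v,v')>2R$.

By Step 1 and (1), we may ignore anchors near suspicious links of $L_0$. Let $\Lambda(\beta)$ be the set of $\alpha$ for which the class $(\alpha,\beta)$ is not thin. Then $|\Lambda(\beta)|\le\kappa^\eta$.

On $\mathcal M_v$, the shared paths from $v$ to its $r+1$ endpoints are also shared under $\pi'$, and the links at those endpoints remain links. We thus obtain a *witness*: two disjoint subtrees $t\ni v$ and $t'\ni v'$ of $G_1$, each with at most $(r+1)R+1$ nodes, such that $t$ meets $r+1$ communities in $\bigcup_{w\in t'}\Lambda(c(w))$.

For deterministic $\Lambda$, (2) bounds the expected number of witnesses by
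$$O\big(n\cdot\kappa^{\eta(r+1)}\cdot n\kappa^{-r-1}\big)=O(n\kappa^{-1/2}).$$
So there are $k=\lceil n\kappa^{-1/4}\rceil$ disjoint witnesses with probability at most $O(n\kappa^{-1/2})^k/k!\le e^{-k}$. The number of possible maps $\Lambda$ is $\exp(O(\kappa^{1+\eta}\log\kappa))=e^{o(k)}$. Hence w.h.p. no $\Lambda$ has $k$ disjoint witnesses.

Degrees are at most $\log n$ and $v\mapsto v'$ is a bijection. So each of our witnesses meets only polylogarithmically many others, and the claim follows.

**Step 3: the lists.** Let $p_v=\Pr(\mathcal M_v\mid\pi_0,G_1,G_2)$. This is the posterior probability of the true pattern of types near $\pi_0(v)$. On at most $K$ edges there are at most $4^K$ patterns. Therefore
$$\Pr(p_v<2\delta)\le2\delta4^K+\Pr(\text{more than }K\text{ edges meet the ball}).$$
For large $K$ and then small $\delta$, this is arbitrarily small.

By Step 2, all but $o(n)$ anchors with $p_v\ge2\delta$ have the following property: for $z=\pi_0(v)$, the posterior law of $\pi_0^{-1}(z)$ gives mass at least $\delta$ to the ball $\Gamma_{2R}(v)$ in $G_1$.

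For each $z$, list all $v$ whose ball has this much mass and for which $|\Gamma_{4R}(v)|\le K$. Each node lies in at most $K$ of the listed balls. So the list has at most $K/\delta$ members. ∎

**Lemma 5.6.** If $\mu$ is regular and $y^*>0$, then $I$ is listable by the unilateral adversary.

*Proof.* By Lemmas 5.3 and 5.5, the set $A_0$ and the big bodies are listable. By Lemmas 5.3(b) and 3.2(a), the big clans are label-listable. The other bodies and clans have tight sizes. Lemma 3.2 therefore gives two rules for any label-listable set $A$:

* the union of the clans meeting $A$ is label-listable;
* the union of the bodies with $j_B(A)\ge r$ is listable.

By the second rule, it suffices to show that $T^*$ is label-listable.

First consider $T_*$. Apart from $o(n)$ nodes, clans that are not big are trees. If such a clan meets $T_*$, then one of its cells meets $T_*$ and has at most one redundant link. By (F3), that cell lies in $A_0$. So $T_*$ is label-listable by the first rule.

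For $u\in T^*$, let $T_u$ be the smallest maximizer containing $u$. Let $P_u$ be the set of its links that are not redundant. If $e\in P_u$, the maximizers for $L-e$ are exactly the maximizers for $L$ that do not contain $e$. None of them contains $u$. Consequently,
$$\Pr(u\notin T^*(L^-)\mid H,L)\ge1-(1-\epsilon)^{|P_u|}.$$
By (3), for large constant $K$, all but an arbitrarily small fraction of $n$ of the nodes in $T^*$ satisfy $|P_u|\le K$. For these nodes, $\operatorname{rk}(T_u)-\operatorname{rk}(T_*)=|P_u|\le K$.

Start from the nodes of $T_u$ that lie in $T_*$ or in big bodies. In each round, apply the first rule and then the second, adding only nodes of $T_u$. After a round, any further node of $T_u$ would raise the rank. The process therefore stops within $K+1$ rounds, at some set $T'$.

Suppose that $u\notin T'$. Let $W$ be the component of $u$ in $T_u\setminus T'$, where nodes are adjacent if they share a link or a body. No link joins $W$ to $T_u\setminus W$. Deleting $W$ lowers the rank by at least one for each body that it meets. Since $T_u$ is a maximizer, $e(W)$ is at least the number of those bodies.

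The links inside $W$ belong to $P_u$, and none of these bodies is big. Hence $H\cup L$ has a cycle within distance $(K+1)K_n$ of $u$. This happens for only $o(n)$ nodes. All other nodes under consideration are reached by $K+1$ rounds of the two rules, so $T^*$ is label-listable. ∎

Lemmas 5.3 and 5.6 give achievability when $y^*>0$. When $y^*=0$, we have $h(y^*)=0$ and there is nothing to prove. This completes the proof of Theorem 5.1.

## 6. Significance of Community Information

For fixed $r,\lambda_0,\lambda_1$, define
$$\mu_c=\inf_{y>0}\frac{y^2}{2\int_0^yg(z)\,dz}.$$

**Theorem 6.1.** Unilateral partial recovery is possible for every $\mu>\mu_c$ and impossible for every $\mu<\mu_c$. Moreover:

(a) If $\lambda\ge1$, then $\mu_c=0$. If $\lambda<1$, then $1-\lambda\le\mu_c\le1-\lambda_0$. For fixed $\lambda_0<1$, we have $\mu_c\to0$ as $\lambda_1\uparrow1-\lambda_0$.

(b) If $\lambda<1$ and $\mu_c<1-\lambda_0$, the exposure jumps at $\mu_c$. That is, it is bounded away from zero over all regular $\mu>\mu_c$.

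(c) For $r=2$, the hypothesis of (b) holds whenever $\lambda<1$ and $\lambda_1/(1-\lambda_0)>2\sin10^\circ\approx0.347$.

*Proof.* If $\mu<\mu_c$, then $0$ is the unique maximizer and Theorem 5.1 gives exposure zero.

If $\mu>\mu_c$, thin the links to a regular rate $\mu'\in(\mu_c,\mu)$, whose maximizer is positive. Apply Proposition 5.2 and the claim in Appendix B to $L^-$. With probability bounded below, a node has $r+1$ neighbors in $H$ with distinct labels, all in $T^*(L^-)$. Given $L^-$, each of them independently has a link of $L\setminus L^-$ into $T^*(L^-)$ with probability bounded below. So there are linearly many anchors for Lemma 5.5(i). The remark in Section 3.2 then gives partial recovery.

(a) If $\lambda>1$, then $g(0)>0$, so $\mu_c=0$. If $\lambda=1$, the cells of the root's body form a critical branching process with finite variance. There are at least $k$ cells with probability of order $k^{-1/2}$. Hence $g(y)=\Omega(\sqrt y)$ for small $y$, and again $\mu_c=0$. Monotone convergence of $g$ in $\lambda_1$ gives the stated limit.

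For $\lambda<1$, the root's body $B$ and cell $C$ have mean sizes $1/(1-\lambda)$ and $1/(1-\lambda_0)$, and all their moments are finite. Thus $g(y)\le y/(1-\lambda)$ and $g(y)=y/(1-\lambda_0)+O(y^2)$. These give the two bounds.

(b) Choose $\mu_1\in(\mu_c,1-\lambda_0)$. There is $y_0>0$ such that $g(y)<y/\mu_1$ on $(0,y_0)$. For $\mu\in(\mu_c,\mu_1]$, a maximizer is a positive solution of $g(y)=y/\mu$, so it is at least $y_0$. Monotonicity extends this to larger $\mu$. The exposure is therefore at least $h(y_0)>0$.

(c) Put $t=\lambda_1/(1-\lambda_0)$ and $q=1/(1-t)$, and let $A=\mathbb E|C|^2=(1-\lambda_0)^{-3}$. Branching-process moments give
$$\mathbb E|B|^2=Aq^3,\qquad \mathbb E|B||C|=Aq,\qquad \mathbb E\sum_{\text{cells }C'\subseteq B}|C'|^2=Aq.$$
To second order, the event defining $g$ occurs when the root's cell is marked or two other cells are marked. Hence
$$g''(0)=-A+\mathbb E\Big[(|B|-|C|)^2-\sum_{C'\ne C}|C'|^2\Big]=A(q^3-3q+1)=Aq^3(3t-t^3-1).$$
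This is positive for $2\sin10^\circ<t<1$. Then $g(y)>y/(1-\lambda_0)$ for small $y>0$, so $\mu_c<1-\lambda_0$. ∎

The condition $\mu<1-\lambda_0$ says that $as_2<1$. So when (b) applies, recovery begins while both the bodies and the clans are subcritical. We next show that the one-sided labels can be indispensable.

**Proposition 6.2.** Suppose that $c$ is a uniformly random balanced assignment and that the adversary sees only $G_1,G_2$. If $a(s_1+s_2-s_1s_2)\le1$, then for each $\epsilon>0$, every $n^{1-\epsilon}$-attack has accuracy at most $\theta+o(1)$.

*Proof.* All entropy estimates are up to $o(n)$. Let $E$ be the edge set of $G_1\cup G_2$ on $V$, and let $E_{\rm in}$ be its internal part. By hypothesis, the local limit of $E_{\rm in}$ is a finite tree, so it has $n-|E_{\rm in}|+o(n)$ components. Thus $\operatorname{Ent}(c|E)\le n-\mathbb E|E_{\rm in}|$. Also $\operatorname{Ent}(c)=n$ and $\operatorname{Ent}(E|c)\ge\mathbb E[r|E|-|E_{\rm in}|]$. It follows that
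$$\operatorname{Ent}(G_1,G_2|\pi_0)\ge\operatorname{Ent}(E)\ge r\,\mathbb E|E|.$$
Describe $G_1$, then $H$, then one of its $n!/|\operatorname{Aut}H|$ copies on $V_2$, and then the other edges of $G_2$. This gives $\operatorname{Ent}(G_1,G_2)\le r\,\mathbb E[|E|+n-N]$. Since $\operatorname{Ent}(\pi_0)=rn$, we obtain $\operatorname{Ent}(\pi_0|G_1,G_2)\ge r\,\mathbb EN$.

Conversely, once types are revealed, each body can be located at cost $r$. The cost drops to $(1-\epsilon)r$ if the attack succeeds on one of its nodes. So the attack succeeds in only $o(n)$ bodies, and hence on only $o(n)$ nodes outside big bodies. ∎

**Remark.** Fix $a,s_1,s_2$ as in Proposition 6.2. If $b$ is so small that $as_2+bs_1s_2<1$, then partial recovery is possible with bilateral information and impossible with unilateral information. If $b$ is just below the value at which $\lambda=1$, then it is possible with unilateral information and impossible without labels.

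## 7. Conclusion

For sparse symmetric networks with $\Theta(n^{1/r})$ equal communities and integer $r\ge2$, the second network's labels are worth exactly $h(\infty)-h(y^*)$ in exposure, at every regular $\mu$. Labels on both sides expose users through a local condition. Labels on one side expose them through a global transition, which can be abrupt.

We have not treated non-integer $r$, the critical point $\mu=\mu_c$, the exact exposure at non-regular $\mu$, or the exact optimal accuracy of a single guess. It also remains open whether $h(y^*)$ can be attained in polynomial time.

## Appendix A. Proof of Proposition 5.2

Make each internal pair outside $H$ a link with probability $t/m$, and place Poisson$(y)$ pins at each node. The actual model has $t=\mu+o(1)$ and $y=0$. Put
$$M_n(t,y)=\mathbb E\nu/n,\qquad X_\alpha=|T^*\cap C_\alpha|/m,\qquad x_n(t,y)=\mathbb EX_\alpha.$$
The $X_\alpha$ are identically distributed and increase with $t$ and $y$. By (F2), uniformly on bounded sets,
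$$\partial_yM_n=x_n,\qquad \partial_tM_n=\tfrac12\mathbb EX_\alpha^2+O(1/m).\tag{5}$$

**Step 1: one-sided concentration.** Fix $\delta>0$ and $A\subseteq[\kappa]$. Let $\Delta_A$ be the conditional expected increase in $\nu$ when Poisson$(\delta)$ further pins are placed at every node of the communities in $A$. By (F1) and (F2),
$$\Delta_A\ge\delta m\sum_{\alpha\in A}X_\alpha,\qquad \mathbb E\Delta_A\le\delta m|A|\,x_n(t,y+\delta).$$
Changing the state of one pair changes $\nu$ by at most $r+1$, and hence $\Delta_A$ by at most $2r+2$. Changing the number of pins at one node changes $\Delta_A$ by at most one, because every pin after the first raises $\nu$ by one.

The probabilities that the pairs are edges sum to $O(n)$. So the Doob martingale of $\Delta_A$ has bounded increments and total conditional variance $O(n)$. Freedman's inequality [17] bounds an upward deviation $u$ of a martingale with increments at most $C$ and total conditional variance at most $\sigma^2$ by $\exp(-u^2/(2\sigma^2+2Cu))$.

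Thus a deviation $\xi n$ has probability $e^{-\Omega(n)}$, and we may take a union bound over all $2^\kappa$ sets $A$. Choosing $A=\{\alpha:X_\alpha>x_n(t,y+\delta)\}$ gives
$$\mathbb E\big(X_\alpha(t,y)-x_n(t,y+\delta)\big)_+\to0,\tag{6}$$
uniformly on bounded sets. With $E_n(t,y)=x_n(t,y+\delta)-x_n(t,y)$, equations (5) and (6) yield
$$\tfrac12x_n^2-o(1)\le\partial_tM_n\le\tfrac12x_n^2+E_n+o(1).\tag{7}$$

**Step 2: the limit of $M_n$.** At $t=0$ the problem separates over bodies. The set $T^*$ contains the whole body if at least $r$ of its cells are pinned, and otherwise contains just its pinned cells. Hence $x_n(0,y)\to g(y)$ for $y>0$, and $M_n(0,y)\to\int_0^yg$. We claim that for $t>0$,
$$M_n(t,y)\to M(t,y):=\max_{z\ge y}\Big\{\int_0^zg-\frac{(z-y)^2}{2t}\Big\}.$$

For the lower bound, follow the line $u\mapsto(u,\,y+(t-u)x)$ with $x\ge0$. By (7), the derivative of $M_n$ along it is at least $x_n^2/2-xx_n-o(1)\ge-x^2/2-o(1)$. Integrate and optimize over $x$.

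For the upper bound, take $z\in[y,y+\xi]$ and solve $\dot y_z(u)=-x_n(u,y_z(u))$ backward from $y_z(t)=z$. Along this curve, the derivative of $M_n$ is at most $-\dot y_z^2/2+E_n+o(1)$. Since $x_n$ increases in its second argument, $\partial_zy_z(u)\ge1$. Therefore
$$\int_y^{y+\xi}E_n(u,y_z(u))\,dz\le\int_0^\infty E_n(u,w)\,dw\le\delta.$$
So for some $z$, the integral of $E_n$ along the curve is at most $t\delta/\xi$. Cauchy–Schwarz now gives
$$M_n(t,y)\le M_n(t,z)\le M_n(0,y_z(0))-\frac{(y_z(0)-z)^2}{2t}+\frac{t\delta}\xi+o(1)\le M(t,z)+\frac{t\delta}\xi+o(1).$$
Let $n\to\infty$, then $\delta\to0$, and then $\xi\to0$.

**Step 3: differentiation.** The maximum defining $M$ is unchanged if taken over all $z\ge0$. At regular $\mu$, uniqueness of the maximizer gives $\partial_y^+M(\mu,0)=x^*$ and $\partial_tM(\mu,0)=x^{*2}/2$. Monotonicity and (5), applied to difference quotients, give
$$\limsup_n x_n(\mu+o(1),\epsilon)\le x^*+o_\epsilon(1),\qquad \liminf_n\mathbb EX_\alpha^2\big((1-\epsilon)\mu+o(1),0\big)\ge x^{*2}-o_\epsilon(1),$$
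where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

The first bound and (6) show that $X_\alpha\le x^*+o(1)$ w.h.p. in the actual model. The second then forces $X_\alpha\to x^*$. It also shows that $\mathbb E|T^*(L^-)|/n\ge x^*-o_\epsilon(1)$. The first bound gives $\mathbb E|T^*(L+Z)|/n\le x^*+o_\epsilon(1)$. These two estimates prove (3). ∎

## Appendix B. Proof of Lemma 5.3

If $y^*=0$, then $I\subseteq T^*$ has $o(n)$ nodes and $h(y^*)=0$. Assume that $y^*>0$, and fix a node $v$.

Let $U$ be a set of boundedly many nodes within bounded distance of $v$. We allow $U$ to be chosen from $H$ alone. We also allow it to be chosen from $H$ and the links in the community of $v$, provided that it avoids this community. Let $L'$ be $L$ without the links meeting $U$. Call $u\in U$ *hit* if it has a link to $T^*(L')\setminus U$.

**Claim.** Given the data used to choose $U$, its nodes are hit asymptotically independently, each with probability $1-e^{-y^*}$.

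By Proposition 5.2, only $o(n)$ nodes lie in communities where the density of $T^*$ is not $x^*+o(1)$. By (1) and symmetry, $U$ avoids those communities w.h.p. Given the data, $L'$ has the law of $L$ conditioned on having no link at $U$. This event has probability bounded below, so the same statement holds for $T^*(L')$. The links at $U$ are conditionally independent of $L'$, and the claim follows.

By (F1), hit nodes belong to $T^*$. If $r+1$ hit nodes lie in distinct cells of one body, then their hitting links are all redundant. Indeed, after any one of these links is deleted, the other $r$ still force the body into $T^*$.

(a) In the tree, an infinite body has infinitely many cells. Choose $K$ nodes with distinct labels within distance $R$ of $v$ in $H$, and let them form $U$. Taking $K$ and then $R$ large, this choice is possible and at least $r+1$ of the nodes are hit, except with arbitrarily small probability.

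(b) An infinite clan almost surely has infinitely many nodes with at least $r+1$ external neighbors in $H$. Choose $K$ such nodes within $R$ internal edges of $v$. Let $U$ contain $r+1$ of these neighbors for each. Except with arbitrarily small probability, one of the $K$ nodes has all its chosen neighbors hit. That node belongs to $A_0$.

It remains to count $I$. In each body that is not big, define hits by taking $U$ to be the body. Call a node *forced* if its body is big, or its cell contains a hit node, or $r$ cells of its body contain hit nodes.

By the claim and tightness, the expected fraction of forced nodes tends to $g(y^*)=x^*$. By (a) and (F1), all but $o(n)$ of them belong to $T^*$. Since $\mathbb E|T^*|/n\to x^*$, the forced set and $T^*$ differ in $o(n)$ nodes.

A body in $I$ that is not big and has fewer than $r$ hit cells contains an unforced node of $T^*$. By tightness, such bodies cover $o(n)$ nodes. So, up to $o(n)$ nodes, $I$ consists of the big bodies and the bodies with at least $r$ hit cells. Their expected fraction tends to $h(y^*)$. ∎
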